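# A short proof of second order necessary conditions in infinite dimensional optimal control with state constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give a short, self-contained proof of a theorem of Frankowska, Marchini and Mazzola for semilinear control systems in a separable Banach space, with pure state and end point inequality constraints. The theorem provides a minimum principle and a second order inequality for each critical direction that satisfies integrability conditions and a sign condition near the contact times.**

**The proof rests on a Taylor formula at a fixed time, an estimate obtained with piecewise constant controls, and one separation in a space of real continuous functions. It needs no set-valued derivatives, differential inclusions or measurable selection theorems. Like the original, it uses a uniform second order expansion of the state constraints, valid when they are of class $C^2$. An example shows that this requirement cannot be omitted.**

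## I. INTRODUCTION

Let $X$ and $Z$ be separable Banach spaces, let $I=[0,1]$, and let $\mathbb A$ generate a strongly continuous semigroup $S(t)$ on $X$. A control is a measurable map from $I$ into a nonempty closed bounded set $U\subset Z$. We study the problem of minimizing $g_0(x(1))$ over the mild solutions of

$$\dot x(t)=\mathbb Ax(t)+f(t,x(t),u(t)),\qquad x(0)=x_0, \tag{1}$$

subject to

$$g_i(x(1))\le0,\qquad i=1,\dots,k, \tag{2}$$

$$x(t)\in K_j=\{x\in X:\varphi_j(x)\le0\},\qquad t\in I,\quad j=1,\dots,q. \tag{3}$$

Given a local minimizer and a suitable critical direction, Frankowska, Marchini and Mazzola [6, Theorem 3.1] obtain multipliers satisfying both the minimum principle and a second order inequality. The set $U$ need not be convex, and the optimal control is only measurable.

Their proof extends the finite dimensional method of Frankowska and Osmolovskii [8]. It linearizes the convexified differential inclusion to second order, then applies a Filippov type lemma and the relaxation theorem of [4]. It also needs a convexity and density result for the solutions of the linearized system, and a dual description of the nonintersection of several convex subsets of $\mathscr C(I,X)$. These last two steps are deferred in [6] to a companion paper, and the passage to the pointwise minimum principle is taken from earlier work.

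The present proof replaces these steps by three observations.

1. The distance from a curve to the trajectories of (1) is bounded in terms of a scalar defect: the distance from its velocity to $\overline{\mathrm{co}}f(t,x,U)$. This bound reduces to an elementary statement on step functions.
2. The defect can be estimated at each time separately, so the points of $U$ used for this purpose need not depend measurably on time. Since it is a distance to a convex set, the estimate passes to convex combinations. No convexity result for the linearized system is required.
3. The cost and the active constraints form one real function on a compact set. A single separation from the negative functions gives all the multipliers, with their signs and supports.

Three hypotheses of [6] turn out to be unnecessary. Two points used in [6], but missing from its statement, are made explicit: the index of the cost counts as active, and the Taylor expansion of $\varphi_j$ is uniform in time. The theorem fails without either of them; see Remark 3.1 and Section IV.

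The general plan of perturbing, expanding and separating is that of [6], [8], and the domination argument in Proposition 3.1 comes from [6]. The bound in the first observation is a known estimate of Filippov–Ważewski type [4], proved here directly by the classical chattering construction [9]. Mixing velocities with small weights is the sliding variation of [9], used for second order conditions in [2] and [10]. Indexing constraints by a compact set is standard in semi-infinite programming [1], [11]. Among other approaches, Ioffe [10] treats finite dimensional problems by penalization and subdifferential calculus, and Frankowska and Lü [5] treat final equality constraints, not considered here, by inverse mapping theorems. The authors of [6] return to the subject in [7], which I have not been able to consult.

## II. PRELIMINARIES

### A. Notation

- $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the uniform norm and the $L^1$ norm on $I$.
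- For $\gamma\in L^1(I,X)$, set $(S*\gamma)(t)=\int_0^tS(t-s)\gamma(s)\,ds$. With $M=\sup_{t\in I}\|S(t)\|$, we have $\|S*\gamma\|_\infty\le M\|\gamma\|_1$.
- A *trajectory* is a function $x\in\mathscr C(I,X)$ such that $x=S(\cdot)x_0+S*f(\cdot,x(\cdot),u(\cdot))$ for some control $u$. It is *admissible* if it satisfies (2) and (3).
- $F(t,x)=\overline{\mathrm{co}}f(t,x,U)$.
- For $u\in U$ and $v\in Z$, the set $T_U^{\flat(2)}(u,v)$ consists of all $w\in Z$ such that $\operatorname{dist}(u+hv+h^2w,U)=o(h^2)$ as $h\to0^+$.

### B. Assumptions

We denote by (H) the standing hypotheses of [6]:

(*i*) $f$ is measurable in $t$ and twice Fréchet differentiable in $(x,u)$;

(*ii*) for each $R>0$ there is $k_R\in L^1(I,\mathbb R^+)$ such that $f(t,\cdot,u)$ is $k_R(t)$-Lipschitz on $\{\|x\|\le R\}$, for a.e. $t$ and all $u\in U$;

(*iii*) for some $\phi\in L^1(I,\mathbb R^+)$, we have $\|f(t,x,u)\|\le\phi(t)(1+\|x\|)$ for a.e. $t$ and all $(x,u)\in X\times U$;

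(*iv*) $g_0,\dots,g_k$ and $\varphi_1,\dots,\varphi_q$ are twice Fréchet differentiable.

By Picard iteration and Gronwall's lemma, each control $u$ has a unique trajectory $x^u$, and the trajectories are uniformly bounded.

Throughout, $(\bar x,\bar u)$ is a *local minimizer*: $\bar x=x^{\bar u}$ is admissible, and $g_0(x(1))\ge g_0(\bar x(1))$ for all admissible $x$ with $\|x-\bar x\|_\infty$ small enough. Subtracting a constant, we assume $g_0(\bar x(1))=0$. We write $f[t]$, $f_x[t]$, $f_u[t]$, $f''[t]$ for the values of $f$ and of its derivatives in $(x,u)$ at $(t,\bar x(t),\bar u(t))$.

By (*ii*), $\|f_x[\cdot]\|$ is integrable. Let $\mathscr T(t,s)$, $0\le s\le t\le1$, be the solution operator of $\dot y=\mathbb Ay+f_x[t]y$. We use its standard properties (see e.g. [3]): it is bounded and strongly continuous, and for $\xi\in L^1(I,X)$ the unique continuous solution of $z=S*(f_x[\cdot]z+\xi)$ is

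$$z_\xi(t)=\int_0^t\mathscr T(t,s)\xi(s)\,ds. \tag{4}$$

### C. Critical directions and second order variations

Let $\bar v:I\to Z$ be measurable, with $f_u[\cdot]\bar v\in L^1(I,X)$. Let $\bar y$ solve the linearized system

$$\bar y=S*\pi,\qquad \pi(t)=f_x[t]\bar y(t)+f_u[t]\bar v(t). \tag{5}$$

For $j=1,\dots,q$ and $\delta>0$, put

$$\mathscr M_{j0}=\{t\in I:\bar x(t)\in\partial K_j\},$$

$$\mathscr M_{j\delta}=\{t\in I:\varphi_j(\bar x(t))\ge-\delta,\ \operatorname{dist}(\bar x(t),\partial K_j)\le\delta\}.$$

The set $\mathscr M_{j0}$ is compact, and $\mathscr M_{j\delta}$ is a neighborhood of it in $I$. Put also

$$\mathscr W=\{w:I\to Z\text{ measurable}:\ f_u[\cdot]w\in L^1(I,X),\ w(t)\in T_U^{\flat(2)}(\bar u(t),\bar v(t))\text{ a.e.}\}.$$

We denote by (D) the following conditions on the direction $(\bar y,\bar v)$.

(D1) $\langle\nabla g_0(\bar x(1)),\bar y(1)\rangle=0$, and $\langle\nabla g_i(\bar x(1)),\bar y(1)\rangle\le0$ whenever $g_i(\bar x(1))=0$.

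(D2) There is $a\in L^1(I,\mathbb R^+)$ such that, for all small $h>0$,

$$\operatorname{dist}\big(f[t]+h\pi(t),F(t,\bar x(t)+h\bar y(t))\big)\le a(t)h^2\quad\text{a.e.}$$

(D3) $f''[\cdot](\bar y,\bar v)^2\in L^1(I,X)$ and $\mathscr W\ne\emptyset$.

(D4) For some $\delta>0$ and every $j$, we have $\langle\nabla\varphi_j(\bar x(t)),\bar y(t)\rangle\le0$ on $\mathscr M_{j\delta}$ and, uniformly on $\mathscr M_{j\delta}$ as $h\to0^+$,

$$\varphi_j(\bar x+h\bar y)=\varphi_j(\bar x)+h\langle\nabla\varphi_j(\bar x),\bar y\rangle+\frac{h^2}2\langle\varphi_j''(\bar x)\bar y,\bar y\rangle+o(h^2). \tag{6}$$

Since $\bar x(I)$ is compact, (6) is automatic when $\varphi_j$ is of class $C^2$. In every case, (6) shows that $\langle\varphi_j''(\bar x)\bar y,\bar y\rangle$ is continuous on $\mathscr M_{j\delta}$, as a uniform limit of continuous functions.

For $w\in\mathscr W$, a control $u$ and a number $r\ge0$, define

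$$\xi_{w,u,r}(t)=f_u[t]w(t)+\tfrac12f''[t](\bar y(t),\bar v(t))^2+r\big(f(t,\bar x(t),u(t))-f[t]\big).$$

Let $\Xi\subset L^1(I,X)$ be the set of finite convex combinations of these functions.

Finally, set

$$I_g=\{i\in\{0,\dots,k\}:\ g_i(\bar x(1))=0,\ \langle\nabla g_i(\bar x(1)),\bar y(1)\rangle=0\},$$

so that $0\in I_g$. The disjoint union

$$\Theta=I_g\sqcup\{(j,t):1\le j\le q,\ t\in\mathscr M_{j0}\}$$

is a nonempty compact metrizable space. Each $\xi\in L^1(I,X)$ defines a function $\Lambda_\xi\in\mathscr C(\Theta,\mathbb R)$ by

$$\begin{aligned}
\Lambda_\xi(i)&=\langle\nabla g_i(\bar x(1)),z_\xi(1)\rangle+\tfrac12\langle g_i''(\bar x(1))\bar y(1),\bar y(1)\rangle,\\
\Lambda_\xi(j,t)&=\langle\nabla\varphi_j(\bar x(t)),z_\xi(t)\rangle+\tfrac12\langle\varphi_j''(\bar x(t))\bar y(t),\bar y(t)\rangle.
\end{aligned}$$

The map $\xi\mapsto\Lambda_\xi$ is affine.

## III. THE MAIN RESULTS

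We first prove a necessary condition without multipliers. The theorem is its dual form.

**Proposition 3.1:** *Let $(\bar x,\bar u)$ be a local minimizer, and assume (H) and (D). Then $\max_\Theta\Lambda_\xi\ge0$ for every $\xi\in\Xi$.*

*Proof:* Write $z=z_\xi$, let $h\to0^+$ along a sequence, and set

$$x_h=\bar x+h\bar y+h^2z,\qquad \gamma_h=f[\cdot]+h\pi+h^2(f_x[\cdot]z+\xi).$$

Then $x_h=S(\cdot)x_0+S*\gamma_h$. Consider the defect $d_h(t)=\operatorname{dist}(\gamma_h(t),F(t,x_h(t)))$.

*Step 1: $\|d_h\|_1=o(h^2)$.* Let $\xi_{w,u,r}$ be one of the finitely many functions of which $\xi$ is a convex combination, and fix $t$ outside a null set. Since $w\in\mathscr W$, there are points of $U$ of the form

$$u_h=\bar u(t)+h\bar v(t)+h^2w(t)+o(h^2).$$

Taylor's formula at $(\bar x(t),\bar u(t))$ and the continuity of $f(t,\cdot,u(t))$ give

$$\begin{aligned}
&(1-rh^2)f(t,x_h(t),u_h)+rh^2f(t,x_h(t),u(t))\\
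&\qquad=f[t]+h\pi(t)+h^2\big(f_x[t]z(t)+\xi_{w,u,r}(t)\big)+o(h^2).
\end{aligned} \tag{7}$$

For small $h$, the left side belongs to the convex set $F(t,x_h(t))$. Averaging (7) with the weights that define $\xi$, we get $d_h(t)=o(h^2)$.

Let $R$ bound $\|x_h\|_\infty$ and $\|\bar x+h\bar y\|_\infty$. By (H)(*ii*), $F(t,\cdot)$ is $k_R(t)$-Lipschitz on $\{\|x\|\le R\}$ for the Hausdorff distance. Hence (D2) yields

$$h^{-2}d_h(t)\le a(t)+\|f_x[t]z(t)+\xi(t)\|+k_R(t)\|z\|_\infty .$$

The claim follows by dominated convergence.

*Step 2: use of optimality.* By Step 1 and Proposition 5.1 in the Appendix, there are trajectories $\tilde x_h$ with $\|\tilde x_h-x_h\|_\infty=o(h^2)$. For small $h$, either $\tilde x_h$ violates a constraint or $g_0(\tilde x_h(1))\ge0$. Along a subsequence, one of two cases therefore occurs.

(a) For a fixed $i\in\{0,\dots,k\}$,

$$\begin{aligned}
0\le g_i(\tilde x_h(1))={}&g_i(\bar x(1))+h\langle\nabla g_i(\bar x(1)),\bar y(1)\rangle\\
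&+h^2\Big(\langle\nabla g_i(\bar x(1)),z(1)\rangle+\tfrac12\langle g_i''(\bar x(1))\bar y(1),\bar y(1)\rangle\Big)+o(h^2).
\end{aligned}$$

The constant term is nonpositive, so it must vanish. The coefficient of $h$ is then nonpositive by (D1), so it vanishes too. Thus $i\in I_g$ and $\Lambda_\xi(i)\ge0$.

(b) For a fixed $j$, there are times $t_h\to t$ with $\varphi_j(\tilde x_h(t_h))>0$. The point $\bar x(t)\in K_j$ is then a limit of points outside $K_j$. Hence $t\in\mathscr M_{j0}$, and $t_h\in\mathscr M_{j\delta}$ for small $h$. Using the mean value theorem and the continuity of $\nabla\varphi_j$, and then (D4) and $\varphi_j(\bar x(t_h))\le0$, we obtain

$$\begin{aligned}
0<\varphi_j(\tilde x_h(t_h))&=\varphi_j\big(\bar x(t_h)+h\bar y(t_h)\big)+h^2\langle\nabla\varphi_j(\bar x(t)),z(t)\rangle+o(h^2)\\
&\le h^2\Lambda_\xi(j,t)+o(h^2).
\end{aligned}$$

Thus $\Lambda_\xi(j,t)\ge0$. ■

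**Theorem 3.1:** *Let $(\bar x,\bar u)$ be a local minimizer, and assume (H) and (D). There exist numbers $\lambda_i\ge0$, $i\in I_g$, and finite nonnegative Borel measures $\psi_j$ supported in $\mathscr M_{j0}$, $j=1,\dots,q$, not all zero, with the following properties. Define $p:I\to X^*$, with weak-star integrals, by*

$$p(t)=\mathscr T(1,t)^*\sum_{i\in I_g}\lambda_i\nabla g_i(\bar x(1))+\sum_{j=1}^q\int_{[t,1]}\mathscr T(s,t)^*\nabla\varphi_j(\bar x(s))\,d\psi_j(s). \tag{8}$$

*Then*

$$\langle p(t),f(t,\bar x(t),\bar u(t))\rangle=\min_{u\in U}\langle p(t),f(t,\bar x(t),u)\rangle\quad\text{for a.e. }t\in I, \tag{9}$$

*and, for every $w\in\mathscr W$,*

$$\begin{aligned}
&\frac12\sum_{i\in I_g}\lambda_i\langle g_i''(\bar x(1))\bar y(1),\bar y(1)\rangle+\frac12\sum_{j=1}^q\int_I\langle\varphi_j''(\bar x(t))\bar y(t),\bar y(t)\rangle\,d\psi_j(t)\\
&\qquad+\int_0^1\Big\langle p(t),\tfrac12f''[t](\bar y(t),\bar v(t))^2+f_u[t]w(t)\Big\rangle\,dt\ \ge\ 0.
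\end{aligned} \tag{10}$$

*Proof:* By Proposition 3.1, the nonempty convex set $\{\Lambda_\xi:\xi\in\Xi\}$ does not meet the open convex cone $N$ of strictly negative functions in $\mathscr C(\Theta,\mathbb R)$. The Hahn–Banach and Riesz theorems give a finite signed measure $\mu\ne0$ on $\Theta$ such that

$$\int_\Theta n\,d\mu\le\int_\Theta\Lambda_\xi\,d\mu\qquad\text{for all }n\in N,\ \xi\in\Xi .$$

As $N$ is a cone, the supremum of the left side is $0$. Therefore $\mu\ge0$, and $\int_\Theta\Lambda_\xi\,d\mu\ge0$ for all $\xi\in\Xi$. Let $\lambda_i=\mu(\{i\})$, and let $\psi_j$ be the restriction of $\mu$ to $\{j\}\times\mathscr M_{j0}$, viewed as a measure on $I$.

By (4), (8) and Fubini's theorem, every $\xi\in L^1(I,X)$ satisfies

$$\sum_{i\in I_g}\lambda_i\langle\nabla g_i(\bar x(1)),z_\xi(1)\rangle+\sum_{j=1}^q\int_I\langle\nabla\varphi_j(\bar x),z_\xi\rangle\,d\psi_j=\int_0^1\langle p,\xi\rangle\,dt. \tag{11}$$

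Denote the left side of (10) by $\Omega(w)$. For $\xi=\xi_{w,u,r}$, the inequality $\int_\Theta\Lambda_\xi\,d\mu\ge0$ now reads

$$\Omega(w)+r\int_0^1\langle p(t),f(t,\bar x(t),u(t))-f[t]\rangle\,dt\ge0. \tag{12}$$

Taking $r=0$ gives (10). Letting $r\to\infty$ shows that the integral in (12) is nonnegative for every control $u$.

Let $(u_l)$ be a dense sequence in $U$, and set

$$E_l=\{t\in I:\langle p(t),f(t,\bar x(t),u_l)-f[t]\rangle<0\}.$$

The control equal to $u_l$ on $E_l$ and to $\bar u$ elsewhere shows that $E_l$ is a null set. Since $f$ is continuous in $u$, (9) follows. ■

**Remark 3.1 (Comparison with [6]):** Conditions (D1)–(D3) and the sign condition in (D4) are hypotheses of [6, Theorem 3.1], up to two differences of wording.

- The inequality in (D1) is imposed there when $\bar x(1)$ lies on the boundary of $\{g_i\le0\}$. If $\bar x(1)$ is an interior point and $g_i(\bar x(1))=0$, then $\nabla g_i(\bar x(1))=0$, so it holds as well.
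- Condition (D2) is imposed there for some $\pi^{\bar y}\in L^1(I,X)$ with $\bar y=S*\pi^{\bar y}$. Necessarily $\pi^{\bar y}=\pi$ a.e. Indeed, $S*\gamma=0$ implies $\tau^{-1}\int_t^{t+\tau}S(t+\tau-s)\gamma(s)\,ds=0$, and letting $\tau\to0^+$ gives $\gamma(t)=0$ at Lebesgue points.

We have not used the hypotheses of [6] that $\nabla\varphi_j(\bar x(t))\ne0$ on $\mathscr M_{j0}$, that $f$ is Lipschitz in $u$, and that $\bar v\in L^\infty$. In place of the last two we only ask that $f_u[\cdot]\bar v$ be integrable, so that (5) makes sense.

The printed definition of $I_g$ in [6] omits the index $0$. It is clearly intended, since $\lambda_0$ appears in Proposition 3.2 and formula (26) there. Without it, a problem with no active constraints would have no nonzero multipliers. The uniform expansion (6) is used in the proof of [6, Proposition 3.1], although it is not listed as a hypothesis. Section IV shows that it cannot be dropped.

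**Remark 3.2 (The adjoint equation):** Fix $t\in I$ and $e\in X$. Let $\xi(s)=f_x[s]S(s-t)e$ for $s\ge t$, and $\xi(s)=0$ otherwise. Then $z_\xi(s)=\mathscr T(s,t)e-S(s-t)e$ for $s\ge t$, and (11) gives

$$\begin{aligned}
p(t)={}&S(1-t)^*\sum_{i\in I_g}\lambda_i\nabla g_i(\bar x(1))+\int_t^1S(s-t)^*f_x[s]^*p(s)\,ds\\
&+\sum_{j=1}^q\int_{[t,1]}S(s-t)^*\nabla\varphi_j(\bar x(s))\,d\psi_j(s).
\end{aligned}$$

This is the mild form of the adjoint equation [6, (26)]. When $X$ is reflexive, $X^*$ is separable and these are Bochner integrals.

## IV. AN EXAMPLE: REGULARITY OF THE STATE CONSTRAINT

**Example 4.1:** We show that the theorem fails if (6) is deleted and the state constraint is merely twice Fréchet differentiable. Take $X=\mathbb R^3$, $\mathbb A=0$, $U=[-1,1]^2$, the initial state $(-1,0,0)$, and

$$f(t,x,u)=(1,b(t)u_1,b(t)u_2),\qquad b=2\cdot\mathbf 1_{[0,1/2]}.$$

Let $\chi:\mathbb R\to\mathbb R$ be smooth, with compact support in $\mathbb R\setminus\{0\}$ and $\chi(\pm1)=1$. Set $\rho(x_1,x_2)=x_2^2\,\chi(x_2/x_1^2)$ for $x_1\ne0$, and $\rho(0,x_2)=0$. The function $\rho$ is smooth away from the origin, with $\rho=O(x_1^4)$ and $\nabla\rho=O(x_1^2)$ near the origin. It is therefore twice Fréchet differentiable everywhere, and $\rho''(0)=0$. Choose $k=q=1$ and

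$$g_0(x)=x_3-\tfrac12x_2^2,\qquad g_1\equiv-1,\qquad\varphi_1(x)=\rho(x_1,x_2)-x_1^6-x_3 .$$

Along any trajectory, $x_1(t)=t-1$, while $x_2$ and $x_3$ are constant on $[1/2,1]$. Consider an admissible trajectory with $c=|x_2(1)|\le1/4$. The state constraint at time $1-\sqrt c$ gives $x_3(1)\ge c^2-c^3\ge c^2/2$. Hence $\bar u=0$, $\bar x(t)=(t-1,0,0)$ is a local minimizer, and $\mathscr M_{10}=\{1\}$.

Take $\bar v=(1,0)$, so that $\bar y(t)=(0,\min\{2t,1\},0)$ and $0\in\mathscr W$. All of (H) and (D) hold except (6), and so do the three additional hypotheses of [6].

Formula (8) gives $p\equiv(0,0,\lambda_0-\psi_1(\{1\}))$. For nonzero multipliers, (9) forces $\lambda_0=\psi_1(\{1\})>0$. The left side of (10) then equals $-\lambda_0/2<0$.

## V. APPENDIX

It remains to prove the estimate used in Step 2 of Proposition 3.1.

**Proposition 5.1:** *Assume (H)(i)–(iii). For every $R>0$ there is $C>0$ such that, if $\gamma\in L^1(I,X)$ and $x=S(\cdot)x_0+S*\gamma$ satisfies $\|x\|_\infty\le R$, then*

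$$\inf_u\|x^u-x\|_\infty\le C\int_0^1\operatorname{dist}\big(\gamma(t),F(t,x(t))\big)\,dt,$$

*the infimum being taken over piecewise constant controls.*

*Proof:* Increase $R$ so that it bounds all trajectories. By (H)(*ii*) and Gronwall's lemma,

$$\|x^u-x\|_\infty\le e^{M\|k_R\|_1}\,\big\|S*\big(f(\cdot,x(\cdot),u(\cdot))-\gamma\big)\big\|_\infty .$$

Let $(u_l)$ be dense in $U$, and put $\gamma_l=f(\cdot,x(\cdot),u_l)$. As $m\to\infty$, the integrable functions $\operatorname{dist}(\gamma(t),\mathrm{co}\{\gamma_1(t),\dots,\gamma_m(t)\})$ decrease to $\operatorname{dist}(\gamma(t),F(t,x(t)))$. It is thus enough to prove that, for arbitrary $\gamma,\gamma_1,\dots,\gamma_m\in L^1(I,X)$,

$$\inf_\sigma\|S*(\gamma_\sigma-\gamma)\|_\infty\le M\int_0^1\operatorname{dist}\big(\gamma(t),\mathrm{co}\{\gamma_1(t),\dots,\gamma_m(t)\}\big)\,dt. \tag{13}$$

Here $\sigma:I\to\{1,\dots,m\}$ ranges over step functions, and $\gamma_\sigma(t)=\gamma_{\sigma(t)}(t)$.

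Both sides of (13) are $M$-Lipschitz in each of $\gamma,\gamma_1,\dots,\gamma_m$ for the $L^1$ norm. We may therefore assume that all these functions are step functions. On each interval of a common partition, choose a point $\hat\gamma=\sum_l\theta_l\gamma_l$ of the convex hull nearest to $\gamma$, with $\theta_l\ge0$ and $\sum_l\theta_l=1$. The right side of (13) equals $M\|\hat\gamma-\gamma\|_1$, which bounds $\|S*(\hat\gamma-\gamma)\|_\infty$. So we only have to make $\|S*(\gamma_\sigma-\hat\gamma)\|_\infty$ arbitrarily small.

Refine the partition into intervals $J$ of length at most $\varepsilon$. Split each $J$ into consecutive pieces of lengths $\theta_l|J|$, and let $\sigma=l$ on the $l$-th piece. Then $\eta=\gamma_\sigma-\hat\gamma$ has integral zero on each $J$, and takes its values in a finite set $V$ independent of $\varepsilon$. If $J\subset[0,t]$ has right end point $\beta$, then

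$$\int_JS(t-s)\eta(s)\,ds=S(t-\beta)\int_J\big(S(\beta-s)\eta(s)-\eta(s)\big)\,ds.$$

Summing over these intervals, and adding the last incomplete one, we find

$$\|S*\eta\|_\infty\le M\max_{v\in V}\,\sup_{0\le\tau\le\varepsilon}\|S(\tau)v-v\|+M\varepsilon\max_{v\in V}\|v\|.$$

By strong continuity, the right side tends to $0$ with $\varepsilon$. ■
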